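# Identifiability for Gaussian Processes Beyond Holomorphic Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel parameter of a Gaussian process can be learned from a bounded region only if different values of it give orthogonal laws. Qaqish and Li found an exact criterion for this when the kernel is holomorphic near zero, and asked what happens for other smooth kernels. We remove the smoothness assumption. Every continuous stationary kernel on an interval, and every continuous isotropic kernel on a ball, obeys either their criterion or a version of the spectral integral test. That test is necessary and sufficient whenever the ratio of the two spectral measures is regular at infinity, and neither measure needs a density. On an interval, their criterion holds exactly when the observed part of the kernel has a unique positive definite extension. In every dimension, two logarithmic integrals give explicit conditions for the two alternatives, and together they cover all radially decreasing spectral densities. We apply the results to smooth kernels that are not holomorphic.

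## 1 Introduction

Gaussian processes (GPs) are standard models in time series analysis, spatial statistics and machine learning. Their fitted kernel parameters are routinely read as amplitudes, periods and ranges. When the data fill a bounded region, this reading needs justification, because two different kernels can induce equivalent laws. No estimator can then separate them consistently.

The Matérn family is the best known example. Its variance and range cannot be separated in dimension $p\le3$ (Zhang, 2004), but they can for $p\ge5$ (Anderes, 2010) and for $p=4$ (Pillai, 2026). These facts reflect the *integral test*, which asks whether the spectral densities satisfy $\int(f_2/f_1-1)^2<\infty$. Skorokhod and Yadrenko (1973) proved sufficiency when $f_1$ is comparable to the squared modulus of the Fourier transform of a compactly supported function. Krasnitskii (1989; 1994) obtained necessary conditions for differences of constant sign. Castruccio (2026) recently settled both directions for densities with power-law expansions. Given only a polynomial lower bound on $f_1$, Safikhani and Xiao (2018), following van Zanten (2007), have a sufficient condition, but it involves a reproducing kernel that is rarely computable.

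Very smooth kernels behave differently. Qaqish and Li (2025) showed that if one kernel is holomorphic near zero, equivalence forces the continuous parts of the two spectra to coincide. They left open the infinitely differentiable kernels that are not holomorphic.

We show that on the line, and for isotropic kernels on balls, these two behaviors exhaust all possibilities (Theorem 3.1). On the line we also find the exact class of kernels for which the Qaqish–Li criterion holds. Theorem 3.2 gives checkable conditions without isotropy, and contains their theorem as a special case.

Section 2 fixes notation and recalls the known criterion. Section 3 states the results, Section 4 applies them, and Section 5 describes their limits. Proofs are in the appendix.

## 2 Background

### 2.1 Kernels

A *kernel* is a continuous, real, stationary covariance function $K$ on $\mathbb R^p$, and all GPs are centered. The observation domain $\Omega\subset\mathbb R^p$ is compact with nonempty interior, for instance $[0,T]^p$. The reference kernel $K_1$ is always nonzero.

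**Definition 1** (Spectral measure). *The spectral measure of $K$ is the finite symmetric measure $F$ with $K(x)=\int e^{i\omega\cdot x}F(d\omega)$. Its atomless part is $F^c$, and $f$ is the density of its absolutely continuous part.*

A kernel is *isotropic* if it depends only on $|x|$, which is automatic for $p=1$. It is holomorphic near zero exactly when $\int e^{\epsilon|\omega|}dF<\infty$ for some $\epsilon>0$ (see Qaqish and Li, 2025, proof of Lemma B.5).

### 2.2 Identifiability

Two GP laws on $\Omega$ are either orthogonal or equivalent. In the second case we write $K_1\equiv K_2$. In a family $(K_\theta)$, a function of $\theta$ is *identifiable* if it takes the same value at equivalent kernels.

**Definition 2** (Rigidity). *$K_1$ is rigid on $\Omega$ if, for every kernel $K_2$, the relation $K_1\equiv K_2$ holds exactly when*
$$F_1^c=F_2^c,\qquad F_1(\{\omega\})\asymp F_2(\{\omega\}),\qquad \sum_{\omega:F_1(\{\omega\})>0}\Big(1-\frac{F_2(\{\omega\})}{F_1(\{\omega\})}\Big)^2<\infty. \tag{1}$$

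Here $\asymp$ means comparability up to positive constants. Condition (1) is the classical criterion for equivalence on the whole space (Feldman, 1960; Ibragimov and Rozanov, 1978). For a rigid kernel, therefore, $\Omega$ identifies as much as $\mathbb R^p$ does.

**Theorem 2.1** (Qaqish and Li, 2025, Theorem 3.4). *A kernel holomorphic near zero is rigid on $[0,T]^p$.*

## 3 Theory

We first put the integral test in a form that makes sense for arbitrary spectral measures. A *gauge* is a continuous, concave, nondecreasing function $w$ on $[0,\infty)$ with $\log(e+t)\le w(t)=o(t)$. It defines frequency windows $B_\omega=\{\xi:|\xi-\omega|<w(|\omega|)\}$. Set
$$d^+(\omega)=\inf\{s\ge0:\ (1-s)F_1\le F_2\le(1+s)F_1\text{ on }B_\omega\},$$
$$d^-(\omega)=\sup\{s\in[0,1]:\ F_2\ge(1+s)F_1\text{ on }B_\omega,\ \text{ or }\ F_2\le(1-s)F_1\text{ on }B_\omega\},$$
with $\inf\emptyset=\infty$ and $\sup\emptyset=0$. Thus $d^+$ is the largest relative discrepancy in the window, and $d^-$ is the discrepancy that persists with one sign throughout it. Both are semicontinuous, hence measurable.

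**Definition 3** (Window test). *$K_1$ obeys the window test on $\Omega$ if there is a gauge $w$ such that, for every kernel $K_2$:*

- *(W1) if $K_1\equiv K_2$, then $\int d^-(\omega)^2d\omega<\infty$;*
- *(W2) if $F_1\ll F_2$ and $\int d^+(\omega)^2d\omega<\infty$, then $K_1\equiv K_2$.*

Our main result assumes no smoothness and no spectral bounds.

**Theorem 3.1.** *Let $K_1$ be any kernel on $\mathbb R$ and $\Omega$ an interval, or let $K_1$ be any isotropic kernel on $\mathbb R^p$ and $\Omega$ a ball. Then $K_1$ is rigid on $\Omega$ or obeys the window test on $\Omega$.*

*For $p=1$ and $\Omega=[0,T]$, the following are equivalent:*

1. *$K_1$ is rigid.*
2. *No other kernel agrees with $K_1$ on $[-T,T]$.*
3. *$K_1\not\equiv K_1+K$ for at least one kernel $K$ holomorphic near zero.*

On the line, statement 2 is thus the weakest hypothesis that can replace holomorphy in Theorem 2.1. The next theorem tells the alternatives apart, for any $\Omega$ and without isotropy. We write $\log^-s=\max(0,-\log s)$.

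**Theorem 3.2.** *Let $K_1$ be any kernel on $\mathbb R^p$.*

*(a) $K_1$ is rigid on $\Omega$ if, for $j=1,\dots,p$,*
$$\int_{\mathbb R}\log\Big(\int e^{-|t-\omega_j|}F_1(d\omega)\Big)\frac{dt}{1+t^2}=-\infty. \tag{2}$$

*(b) $K_1$ obeys the window test on $\Omega$ if*
$$\int_{\mathbb R^p}\frac{\log^-f_1(\omega)}{(1+|\omega|)^{p+1}}\,d\omega<\infty. \tag{3}$$
*In this case $K_1\equiv K_1+K$ for every kernel $K$ holomorphic near zero, so $K_1$ is not rigid. If $f_1(\omega)\ge e^{-Cv(|\omega|)}$ for a gauge $v$ with $\int_1^\infty v(t)t^{-2}dt<\infty$, one can take $w=O(v)$.*

*(c) Suppose $F_1$ has a density comparable to $f_0(|\omega|)$, with $f_0$ nonincreasing. Then (2) holds for all $j$ if $\int_1^\infty t^{-2}\log f_0(t)\,dt=-\infty$, and (3) holds otherwise.*

For a holomorphic kernel the inner integral in (2) is $O(e^{-\epsilon|t|})$, so (a) contains Theorem 2.1. In one variable, (2) is the condition in Beurling's gap theorem and (3) is Krein's condition from prediction theory (Koosis, 1988; Dym and McKean, 1976).

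The two halves of the window test meet under a mild assumption on the ratio alone. Call a locally bounded Borel function $h$ *regular* if there are a monotone function $h_0\ge0$, a nonempty open cone $\Gamma$ and a fixed sign such that, for large $|\omega|$,
$$|h(\omega)|\le Ch_0(|\omega|),\qquad\text{and}\qquad \pm h(\omega)\ge h_0(|\omega|)\ \text{ when }\omega\in\Gamma.$$
Radial, eventually monotone functions are regular. So is $|\omega|^{-\gamma}(c(\omega/|\omega|)+o(1))$ for any continuous $c\not\equiv0$, even if $c$ changes sign.

**Theorem 3.3.** *Suppose $K_1$ obeys the window test and $F_2=(1+h)F_1$, where $h>-1$ is regular. Then*
$$K_1\equiv K_2\iff\int_{\mathbb R^p}h(\omega)^2\,d\omega<\infty.$$

The integral is taken against Lebesgue measure even when $F_1$ is discrete or singular continuous. For power-law densities, Theorems 3.2(b) and 3.3 recover Theorem 1 of Castruccio (2026).

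For anisotropic kernels, a single smooth direction can decide the matter.

**Theorem 3.4.** *Let $\Omega=[0,T]^p$. Suppose (2) holds for $j=1$ and the first marginal of $F_1$ has no atoms. Then $K_1\equiv K_2$ if and only if $K_1=K_2$ on $[-T,T]^p$.*

Finally, the window size in Theorem 3.2(b) has the optimal order.

**Theorem 3.5.** *Let $p=1$ and $T>0$. Let $v$ be a gauge, and let $\ell\ge1$ be nondecreasing with $\ell=o(v)$. There are a spectral density $f_1(\omega)\ge e^{-2v(|\omega|)}$ and an even function $0\le h\le1$ such that*
$$\int\sup_{|\xi-\omega|<\ell(|\omega|)}h(\xi)^2\,d\omega<\infty,$$
*yet $f_1$ and $(1+h)f_1$ give orthogonal laws on $[0,T]$.*

In particular, the regularity of $h$ cannot be dropped from Theorem 3.3.

## 4 Examples

### 4.1 Individual kernels

For $\sigma^2,\kappa,\beta>0$, $\nu\in\mathbb R$ and $0<\alpha<1$, consider the spectral density
$$f_\theta(\omega)=\sigma^2(\kappa^2+|\omega|^2)^{-\nu}\exp\{-\beta(\kappa^2+|\omega|^2)^{\alpha/2}\}. \tag{4}$$
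Table 1 applies Theorem 3.2 to this family and to a borderline one. All the kernels in it are infinitely differentiable, and none is holomorphic near zero.

Table 1: Smooth kernels that are not holomorphic

| Spectral density | Outcome |
|---|---|
| $\exp\{-\lvert\omega\rvert/\log^\gamma(e+\lvert\omega\rvert)\}$, $0<\gamma\le1$ | rigid |
| the same, with $\gamma>1$ | window test, not rigid |
| Equation (4) | window test with $w(t)=O(t^\alpha)$, not rigid |

**Theorem 4.1.** *In the family (4), $(\alpha,\beta,\nu,\sigma^2)$ is identifiable. Two members that differ only in $\kappa$ are orthogonal if and only if $p\ge4-2\alpha$.*

So $\kappa$ is never identifiable for $p\le2$ and always identifiable for $p\ge4$. For $p=3$ it is identifiable exactly when $\alpha\ge1/2$.

### 4.2 Combined kernels

Qaqish and Li prove that the parameters of the Mauna Loa CO$_2$ kernel are identifiable. Theorem 3.2(b) shows how much this depends on holomorphy. Once a fixed component of the form (4) is added, with arbitrarily small variance, no parameter of the holomorphic components is identifiable.

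The product $K_1(x)=e^{-x_1^2}e^{-|x_2|}$ shows that isotropy cannot be dropped from Theorem 3.1. By Theorems 3.1 and 3.2(b), its second factor can be altered outside any given interval, so $K_1$ is not rigid on any disc. It does not obey the window test either. For $h=1_{\{|\omega|<1\}}$, (W2) would give equivalence, whereas Theorem 3.4, applied to a square inside the disc, gives orthogonality.

## 5 Discussion

For kernels on the line and isotropic kernels on balls, the integral test takes over wherever the Qaqish–Li criterion fails. Three limitations remain. First, the window test can be inconclusive when the ratio oscillates within windows or the spectral measures are mutually singular. Second, for $p\ge2$, anisotropic kernels and domains other than balls are covered by the explicit conditions of Theorems 3.2 and 3.4, which are not exhaustive. Third, we have not studied estimators of the identifiable parameters.

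## Appendix

## A Proofs

### A.1 General tools

After a translation, $[-b,b]^p\subset\Omega\subset\{|x|\le a\}$ for some $a,b>0$. When $\Omega$ is a ball we take $\Omega=\{|x|\le a\}$. Constants $C$ may change from line to line. We use the following notation.

- $\mathcal E$ is the space of entire functions $\varphi(z)=\int_\Omega e^{iz\cdot x}\lambda(dx)$, with $\lambda$ a finite complex measure.
- $\mathcal P_c$ is the corresponding space for $[-c,c]\subset\mathbb R$.
- $\mathcal E^m\subset\mathcal E$ consists of the functions vanishing to order $m$ at $0$, meaning that all derivatives of order less than $m$ vanish there. Its codimension is at most $m^p$.
- $\|\cdot\|_j$ is the norm of $L^2(F_j)$, and $H$ is the closure of $\mathcal E$ in $L^2(F_1)$.
- $\operatorname{sinc}s=(\sin s)/s$.

**Lemma A.1** (Feldman–Hájek; Ibragimov and Rozanov, 1978, Ch. III). *$K_1\equiv K_2$ if and only if $\|\cdot\|_1\asymp\|\cdot\|_2$ on $\mathcal E$ and the self-adjoint operator $\Delta$ on $H$ given by*
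$$\langle\Delta\varphi,\psi\rangle_1=\int\varphi\bar\psi\,d(F_2-F_1),\qquad\varphi,\psi\in\mathcal E,$$
*is Hilbert–Schmidt.*

We also use two standard facts (Koosis, 1988, Ch. III). If $g$ is entire of exponential type at most $c$ and bounded on $\mathbb R$, then
$$\log|g(t\pm i)|\le c+\frac1\pi\int\frac{\log|g(s)|}{1+(s-t)^2}\,ds. \tag{5}$$
If $S\not\equiv0$ is bounded and holomorphic on $\operatorname{Im}z\ge1$, then $\int(1+s^2)^{-1}\log^-|S(s+i)|\,ds<\infty$.

The proofs turn on one growth property:

> **$(G_m)$** There are a gauge $v$ and $A>0$ such that $|\varphi(z)|\le e^{Ay}\|\varphi\|_1$ whenever $\varphi\in\mathcal E^m$, $\omega\in\mathbb R^p$, $y\ge v(|\omega|)$, $z\in\mathbb C^p$ and $|z-\omega|\le y$.

Under a polynomial lower bound on the density, global estimates of this kind go back to Pitt (1975); see Safikhani and Xiao (2018, Lemma 2.1). We show that failure of rigidity implies $(G_m)$, and that $(G_m)$ implies the window test.

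**Lemma A.2.** *Suppose $\rho\ge0$ satisfies (3) in place of $f_1$, and $\int|\varphi|^2\rho\,d\xi\le C\|\varphi\|_1^2$ on $\mathcal E^m$. Then $(G_m)$ holds. If $\rho(\xi)\ge e^{-Cv(|\xi|)}$ for a gauge with $\int_1^\infty v(t)t^{-2}dt<\infty$, it holds with that gauge.*

*Proof.* Since $\rho>0$ almost everywhere, a nonzero $\varphi\in\mathcal E^m$ can be normalized to $\|\varphi\|_1=1$. The function $U=\log^+|\varphi|^2$ is subharmonic on $\mathbb C^p$. For real vectors $x,\eta$, apply (5) to $\zeta\mapsto\varphi(x+\zeta\eta)$:
$$U(x+i\eta)\le2a|\eta|+\frac1\pi\int\frac{U(x+t\eta)}{1+t^2}\,dt.$$

Let $y\ge1$ and $|z-\omega|\le y$. By the mean value inequality and $U\ge0$, the value $U(z)$ is at most $C$ times the average of $U(x+i\eta)$ over $|x-\omega|<2y$, $|\eta|<2y$. Under this average, for fixed $t$, the point $\xi=x+t\eta$ has density at most $Cy^{-p}(1+|t|)^{-p}$, supported in $|\xi-\omega|\le2y(1+|t|)$. Integrating over $t$ gives
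$$U(z)\le Cy+C\int\frac{y\,U(\xi)}{(y+|\xi-\omega|)^{p+1}}\,d\xi.$$
Since $U\le|\varphi|^2\rho+\log^-\rho$ on $\mathbb R^p$,
$$U(z)\le Cy\,(1+q),\qquad q=\int\frac{\log^-\rho(\xi)}{(y+|\xi-\omega|)^{p+1}}\,d\xi.$$

It remains to bound $q$ for $y\ge v(|\omega|)$. For $0<\epsilon\le1$, dominated convergence gives $M_\epsilon\ge1$ with $\int(M_\epsilon+\epsilon|\xi|)^{-p-1}\log^-\rho\,d\xi\le1$. Then
$$v(t)=\log(e+t)+\inf_\epsilon(M_\epsilon+\epsilon t)$$
is a gauge. If $y\ge v(|\omega|)$, then $y\ge M_\epsilon+\epsilon|\omega|$ for some $\epsilon$. Hence $y+|\xi-\omega|\ge M_\epsilon+\epsilon|\xi|$, and $q\le1$.

For the last assertion, concavity gives $v(|\xi|)\le v(|\omega|)+v(|\xi-\omega|)$. Therefore
$$q\le Cv(|\omega|)/y+C\int v(|\eta|)(1+|\eta|)^{-p-1}d\eta\le C.\qquad\square$$

The next lemma is the classical Cauchy transform argument behind Krein's alternative (Dym and McKean, 1976; Koosis, 1988), with a polynomial correction.

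**Lemma A.3.** *Let $\mu$ be a finite positive measure on $\mathbb R$. Let $\sigma\ne0$ be a complex measure with $\int|g|\,d|\sigma|\le C\|g\|_{L^2(\mu)}$ for bounded Borel $g$. Suppose $\int e^{itx}\sigma(dt)$ agrees on $[-c,c]$ with a polynomial of degree less than $m$ (zero if $m=0$), and that $\sigma(\{0\})=0$ if $m\ge1$. Then there is a finite function $W\ge0$ with $\int W(t)(1+t^2)^{-1}dt<\infty$ such that*
$$|g(t)|\le e^{W(t)}\|g\|_{L^2(\mu)},\qquad t\in\mathbb R,$$
*for all $g\in\mathcal P_c$ vanishing to order $m$ at $0$. In particular, this holds with $m=0$ whenever $\mathcal P_c$ is not dense in $L^2(\mu)$.*

*Proof.* For suitable constants $c_j$, the functional $\mathcal Lg=\int g\,d\sigma-\sum_{j<m}c_jg^{(j)}(0)$ vanishes on $\mathcal P_c$. For nonreal $z$, the identity
$$\frac{e^{itx}-e^{izx}}{t-z}=i\int_0^xe^{its}e^{iz(x-s)}ds$$
shows that $(g-g(z))/(\cdot-z)\in\mathcal P_c$ for $g\in\mathcal P_c$. Put $S(z)=\mathcal L[(\cdot-z)^{-1}]$. For $g$ as in the statement we obtain
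$$g(z)S(z)=\int\frac{g(t)}{t-z}\,\sigma(dt).$$

The function $S$ is the Cauchy transform of $\sigma$ plus a polynomial in $1/z$, the latter absent if $m=0$. By Stieltjes inversion, $S$ cannot vanish identically in both half-planes. Suppose it is nonzero in the upper one; the other case is symmetric. Then $S$ is bounded on $\operatorname{Im}z\ge1$, and $|g(s+i)S(s+i)|\le C\|g\|_{L^2(\mu)}$. Applying (5) to $g(\cdot+i)$ gives the asserted bound with
$$W(t)=C+\frac1\pi\int\frac{\log^-|S(s+i)|}{1+(s-t)^2}\,ds.$$
The integrability of $W$ follows from Tonelli's theorem. For the last assertion, take $\sigma=u\mu$, where $0\ne u\in L^2(\mu)$ annihilates $\mathcal P_c$. $\square$

The radial reduction below is modeled on rotation invariant moment problems (Berg and Thill, 1991). The measure $F$ in it need not be isotropic.

**Lemma A.4.** *Let $\Omega$ be a ball and $K_1$ isotropic. Let $F$ be a finite positive measure with $\|\varphi\|_{L^2(F)}\le C\|\varphi\|_1$ on $\mathcal E$. If $\mathcal E$ is not dense in $L^2(F)$, then $(G_m)$ holds for some $m$, and $m=0$ works when $p=1$.*

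*Proof.* For $p=1$, apply Lemma A.3 with $\mu=F$, and then Lemma A.2 with $\rho(t)=e^{-2W(t)}/(1+t^2)$.

Let $p\ge2$, and choose $0\ne u\in L^2(F)$ with $\int\varphi u\,dF=0$ for all $\varphi\in\mathcal E$. Since $1\in\mathcal E$, the measure $uF$ is not concentrated at $0$. By Stone–Weierstrass, the functions $k(|\omega|)P(\omega/|\omega|)$, with $k\in C_c(0,\infty)$ and $P$ a nonconstant monomial, span a dense subspace of $C_0(\mathbb R^p\setminus\{0\})$. So for some $P$, of degree $m\ge1$, the image $\sigma_+$ of $P(\omega/|\omega|)\,uF|_{\omega\ne0}$ under $\omega\mapsto|\omega|$ is nonzero. Define measures on $\mathbb R$ by
$$\int g\,d\sigma=\int[g(t)+(-1)^mg(-t)]\,\sigma_+(dt),\qquad\int g\,d\mu=\int[g(|\omega|)+g(-|\omega|)]\,F(d\omega).$$
Cauchy–Schwarz gives $\int|g|\,d|\sigma|\le C\|g\|_{L^2(\mu)}$.

Let $g$ be the Fourier transform of a function in $C_c^\infty(-a,a)$, and put
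$$\Phi(z)=P(z)\big[g(\sqrt{z\cdot z})+g(-\sqrt{z\cdot z})\big].$$
This function is entire and decays rapidly on $\mathbb R^p$. Because $|\operatorname{Im}\sqrt{z\cdot z}|\le|\operatorname{Im}z|$, it satisfies $|\Phi(z)|\le C|z|^me^{a|\operatorname{Im}z|}$. By the Paley–Wiener–Schwartz theorem, $\Phi\in\mathcal E$. Hence
$$0=\int\Phi u\,dF=\int t^mg(t)\,\sigma(dt).$$
So the $m$th distributional derivative of $\int e^{itx}\sigma(dt)$ vanishes on $(-a,a)$, and Lemma A.3 applies with $c=a$.

For $\varphi\in\mathcal E^m$, apply that lemma to $t\mapsto\varphi(t\theta)$ and average over unit vectors $\theta$. With $dO$ the Haar probability measure on the orthogonal group,
$$\int|\varphi(t\theta)|^2d\theta\le2e^{2W(t)}\int\|\varphi\circ O\|^2_{L^2(F)}\,dO\le Ce^{2W(t)}\|\varphi\|_1^2.$$
The last step uses the rotation invariance of $\mathcal E$ and $F_1$. Lemma A.2 now applies with $\rho(\xi)=e^{-2W(|\xi|)}(1+|\xi|)^{-p-1}$. $\square$

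The following lemma reduces rigidity to the whole-space argument of Qaqish and Li (2025, Lemma B.4). We use $F_1+F_2$ so that the same extrapolation is valid under both laws.

**Lemma A.5.** *If $\mathcal E$ is dense in $L^2(F_1+F_2)$ whenever $K_2\equiv K_1$, then $K_1$ is rigid.*

*Proof.* Multiplication by a bounded real $h$ is Hilbert–Schmidt on $L^2(F_1)$ exactly when $h=0$ $F_1^c$-almost everywhere and $h^2$ is summable over the atoms. Indeed, the operator is diagonal on the atoms, and $L^2$ of a nonzero atomless measure is infinite dimensional.

Suppose $K_1\equiv K_2$. By density, the norm equivalence extends to indicator functions. So $F_2=(1+h)F_1$ with $1+h\asymp1$. Moreover $H=L^2(F_1)$, and $\Delta$ is multiplication by $h$. This gives (1). Conversely, under (1) the norms are equivalent and $\Delta$ is a compression of a Hilbert–Schmidt multiplication operator. $\square$

**Lemma A.6.** *Under $(G_0)$, $K_1\equiv K_1+K$ for every kernel $K$ holomorphic near zero.*

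*Proof.* Let $F$ be the spectral measure of $K$. Since $v=o(t)$, the integral $J=\int e^{2Av(|\omega|)}dF$ is finite. The bound $|\varphi(\omega)|\le e^{Av(|\omega|)}\|\varphi\|_1$ gives the norm equivalence. It also gives $\sum_n|e_n(\omega)|^2\le e^{2Av(|\omega|)}$ for an orthonormal basis $(e_n)$ of $H$ chosen in $\mathcal E$. So $\Delta\ge0$ has trace at most $J$, and is Hilbert–Schmidt. $\square$

### A.2 From growth to the window test

In the spirit of Landau (1967), we count the functions concentrated on a window. Under $(G_m)$ their number is comparable to its volume, however irregular $F_1$ may be.

**Lemma A.7.** *Assume $(G_m)$. There is $L\ge1$ with the following property. For each $\omega$ and each integer $N\ge\max\{v(|\omega|),2m\}$, some subspace $V\subset\mathcal E^m$ of dimension at least $N^p/2$ satisfies*
$$|\varphi(\xi)|\le e^{-pN}\|\varphi\|_1\qquad\text{for }\varphi\in V,\ \xi\in\mathbb R^p,\ |\xi-\omega|\ge LN.$$

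*Proof.* Put $\delta=b/(3N)$ and consider
$$\varphi(\omega+\eta)=Q(\eta)\prod_{j=1}^p\operatorname{sinc}^N(\delta\eta_j),\qquad Q(\eta)=\sum_{k\in\{0,\dots,N-1\}^p}c_ke^{2i\delta k\cdot\eta}.$$
These functions form an $N^p$-dimensional subspace of $\mathcal E$. Let $V$ be its intersection with $\mathcal E^m$. Then $\dim V\ge N^p-m^p\ge N^p/2$.

By periodicity, $|Q|$ attains its maximum over $\mathbb R^p$ at a point where all $|\delta\eta_j|\le\pi/2$. There $|\eta|\le CN$, and the product of sincs is at least $(2/\pi)^{pN}$. Applying $(G_m)$ with $y=(C+1)N$ gives $\|Q\|_\infty\le e^{A'N}\|\varphi\|_1$ on $V$, with $A'$ independent of $\omega$ and $N$.

If $|\eta|\ge LN$, then $|\delta\eta_j|\ge bL/(3\sqrt p)$ for some $j$. So it suffices to choose $L$ with $bL/(3\sqrt p)\ge e^{A'+p}$. $\square$

By $(G_m)$, $\|\cdot\|_1$ is a norm on $\mathcal E^m$, so $V$ keeps its dimension in $H$.

**Lemma A.8.** *Under $(G_m)$, $K_1$ obeys the window test with a gauge $w=O(v)$.*

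*Proof.* Let $w(t)=(2m+2)L\,v(t+t_0)$, with $t_0$ so large that $w$ is $\frac14$-Lipschitz. Write $r(\omega)=w(|\omega|)$. If $\xi\in B_\omega$, then $\frac45r(\xi)\le r(\omega)\le\frac43r(\xi)$. If $|\omega-\xi|<\frac45r(\xi)$, then $\xi\in B_\omega$. Hence, by Tonelli's theorem, every $\sigma$-finite measure $\tau$ satisfies
$$\int\tau(B_\omega)\,r(\omega)^{-p}d\omega\asymp\tau(\mathbb R^p). \tag{6}$$

*Proof of (W1).* Suppose $K_1\equiv K_2$. Then $\tau(B)=\|1_B\Delta\|_{\rm HS}^2$ is a finite measure, where $1_B\Delta$ maps $H$ into $L^2(F_1)$.

Fix $\omega$ and put $N=\lfloor r(\omega)/L\rfloor$. Then $N\ge(2m+1)v(|\omega|)$, so Lemma A.7 applies. Its space $V$ has dimension at least $r(\omega)^p/C$. Each unit vector $\varphi\in V$ satisfies $|\varphi|\le\epsilon:=(e+|\omega|)^{-p}$ outside $B_\omega$.

Both $F_1$ and $F_2$ are finite, so splitting the integral that defines $\Delta$ at $B_\omega$ gives
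$$|\langle\Delta\varphi,\varphi\rangle_1|\ge d^-(\omega)\int_{B_\omega}|\varphi|^2dF_1-C\epsilon^2\ge d^-(\omega)-C\epsilon^2.$$
On the other hand,
$$|\langle\Delta\varphi,\varphi\rangle_1|\le\|1_{B_\omega}\Delta\varphi\|_1+\|\Delta\|\,\|1_{B_\omega^c}\varphi\|_1\le\|1_{B_\omega}\Delta\varphi\|_1+C\epsilon.$$
Combine these bounds, square, and average over an orthonormal basis of $V$:
$$d^-(\omega)^2\le C\tau(B_\omega)\,r(\omega)^{-p}+C(e+|\omega|)^{-2p}.$$
The right side is integrable by (6).

*Proof of (W2).* Let $(e_n)$ be an orthonormal basis of $H$, and put $\Theta(B)=\sum_n\int_B|e_n|^2dF_1$. We claim that
$$\Theta(B_\omega)\le Cr(\omega)^p. \tag{7}$$
Write $r=r(\omega)$, and suppose $\varphi\in\mathcal E^m$ vanishes to order $N$ at $\omega$. Use $(G_m)$ with $y=er$ and the Schwarz lemma on complex lines through $\omega$. This gives $|\varphi|\le e^{eAr-N}\|\varphi\|_1$ on $B_\omega$.

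The closure of the set of such $\varphi$ has codimension at most $m^p+N^p$ in $H$. So the singular values $s_n\le1$ of $1_{B_\omega}:H\to L^2(F_1)$ satisfy $s_n\le Ce^{eAr-N}$ for $n>m^p+N^p$. With $N_0=\lceil eAr\rceil$,
$$\Theta(B_\omega)=\sum_ns_n^2\le m^p+N_0^p+C\sum_{k\ge0}(N_0+k+1)^pe^{-2k}\le Cr^p.$$
This proves (7).

Now assume $F_1\ll F_2$ and $\int(d^+)^2<\infty$. An open ball of radius $\frac12$ lies in $B_\omega$ for each of its points $\omega$, and one of these points has $d^+(\omega)\le C$. So $F_2=(1+h)F_1$ with $h$ bounded, and $\Delta$ is the compression to $H$ of multiplication by $h$. By (6) and (7),
$$\|\Delta\|_{\rm HS}^2\le\int h^2d\Theta\le C\int d^+(\omega)^2\,\Theta(B_\omega)\,r(\omega)^{-p}d\omega\le C\int d^+(\omega)^2d\omega.$$
The first inequality is the one used by van Zanten (2007) and Safikhani and Xiao (2018).

Finally, $1+h>0$ $F_1$-almost everywhere, so $I+\Delta$ is positive and injective. Since $\Delta$ is compact, $I+\Delta$ is bounded below. The norms are therefore equivalent, and Lemma A.1 applies. $\square$

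### A.3 Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Suppose $K_1$ is not rigid. By Lemma A.5, there is $K_2\equiv K_1$ such that $\mathcal E$ is not dense in $L^2(F_1+F_2)$. By Lemma A.1, Lemma A.4 applies to $F=F_1+F_2$ and gives $(G_m)$. Lemma A.8 then gives the window test.

Now let $p=1$ and $\Omega=[-T/2,T/2]$. We show that each of statements 1–3 fails exactly when $(G_0)$ holds. If 1 fails, we have just obtained $(G_0)$. If $(G_0)$ holds, 3 fails by Lemma A.6. If 3 fails, then $K_1\equiv K_1+e^{-x^2}$, which violates (1), so 1 fails.

Suppose 2 fails, so that some $K_2\ne K_1$ agrees with $K_1$ on $[-T,T]$. The two norms then coincide on $\mathcal E$. The nonzero bounded function $d(F_1-F_2)/d(F_1+F_2)$ annihilates $\mathcal E$ in $L^2(F_1+F_2)$. So Lemma A.4 gives $(G_0)$.

Conversely, assume $(G_0)$ and choose $\omega_0>0$ that is not an atom of $F_1$. For real $c_j$, points $x_j\in\Omega$ and $\varphi(\omega)=\sum c_je^{i\omega x_j}$,
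$$\sum_{j,k}c_jc_k\cos(\omega_0(x_j-x_k))=|\varphi(\omega_0)|^2\le C\sum_{j,k}c_jc_kK_1(x_j-x_k).$$
So $K_1(x)-\epsilon\cos(\omega_0x)$ is positive definite on $[-T,T]$ for small $\epsilon>0$. By Krein (1940), every continuous positive definite function on $[-T,T]$ extends to one on $\mathbb R$. Take the real part of such an extension and add $\epsilon\cos(\omega_0x)$. The resulting kernel agrees with $K_1$ on $[-T,T]$ and has an atom at $\omega_0$, so 2 fails. $\square$

*Proof of Theorem 3.2.* (a) Let $K_2\equiv K_1$ and fix $j$. Let $\mu_1$ and $\mu$ be the $j$th marginals of $F_1$ and $F_1+F_2$. We claim that $\mathcal P_b$ is dense in $L^2(\mu)$.

If not, Lemmas A.3 and A.1 give $|g(t)|\le Ce^{W(t)}\|g\|_{L^2(\mu_1)}$ on $\mathcal P_b$. Put
$$\Lambda(t)=-\log\int e^{-|t-s|}\mu_1(ds),\qquad N=\Big\lfloor\frac{\Lambda(t)}{2+e/b}\Big\rfloor.$$
When $N\ge1$, take $g(s)=\operatorname{sinc}^N(b(s-t)/N)$. Then $|g|\le g(t)=1$, and $|g|\le e^{-N}$ outside the interval $|s-t|\le eN/b$. That interval has $\mu_1$-measure at most $e^{eN/b-\Lambda(t)}\le e^{-2N}$. Hence $1\le Ce^{W(t)-N}$. It follows that $\Lambda\le C(1+W)$ everywhere, contradicting (2). This proves the claim.

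We pass from marginals to the joint measure as Petersen (1982) does for moment problems. In a product $\prod_jk_j(\omega_j)$ of bounded Borel functions, replace the factors one at a time by elements of $\mathcal P_b$. The other factors are bounded at each step, so each error can be made arbitrarily small in $L^2(F_1+F_2)$. The final product lies in $\mathcal E$. So $\mathcal E$ is dense, and Lemma A.5 applies.

(b) Lemma A.2 with $\rho=f_1$ gives $(G_0)$. Now apply Lemmas A.8 and A.6.

(c) If the integral in (c) is finite, (3) follows in polar coordinates. Suppose it equals $-\infty$. Monotonicity and integrability give $f_0(t)\le Ct^{-p}$. So each marginal density at $s$ is at most
$$C\int_{\mathbb R^{p-1}}\min\{f_0(|s|),|\eta|^{-p}\}\,d\eta\le Cf_0(|s|)^{1/p}.$$
For $p=1$ the last bound is immediate. Hence, for $t>0$,
$$\Lambda(t)\ge\min\{t/2,\lambda(t)\}-C,\qquad \lambda(t)=-p^{-1}\log f_0(t/2).$$
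If $\lambda(t)\le t/2$ for all large $t$, then $\int_1^\infty t^{-2}\min\{t/2,\lambda(t)\}\,dt$ diverges by assumption. Otherwise $\lambda(t_n)>t_n/2$ along a sequence $t_n\to\infty$. As $\lambda$ is nondecreasing, each interval $[t_n,2t_n]$ then contributes at least $1/4$, and the integral again diverges. Since $\Lambda$ is bounded below, (2) follows. $\square$

### A.4 Proofs of Theorems 3.3 to 3.5 and 4.1

*Proof of Theorem 3.3.* Regularity gives $\int h^2<\infty$ if and only if $\int^\infty h_0(t)^2t^{p-1}dt<\infty$. For large $|\omega|$, the window $B_\omega$ lies in $\{|\omega|/2\le|\xi|\le2|\omega|\}$.

If the integrals converge, $h_0$ is nonincreasing. Then $d^+$ is locally bounded, and $d^+(\omega)\le Ch_0(|\omega|/2)$ for large $|\omega|$. So (W2) gives equivalence.

Suppose they diverge. Since $w=o(t)$, we have $B_\omega\subset\Gamma$ for all large $\omega$ in a smaller open cone. There
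$$d^-(\omega)\ge\min\{1,h_0(|\omega|/2),h_0(2|\omega|)\},$$
which is not square integrable over that cone. So (W1) gives orthogonality. $\square$

*Proof of Theorem 3.4.* Kernels that agree on $[-T,T]^p$ give the same law on $\Omega$. Conversely, let $K_1\equiv K_2$, and take $\Omega=[-b,b]^p$. By the norm equivalence, $H$ can be identified with the closure of $\mathcal E$ in $L^2(F_1+F_2)$.

Write $\omega=(\omega_1,\omega')$. By the claim in the proof of Theorem 3.2(a), $H$ is the closed span of the functions $k(\omega_1)e^{i\omega'\cdot x'}$, with $k$ bounded and $x'\in[-b,b]^{p-1}$. So multiplication by $e^{it\omega_1}$ preserves $H$. It also preserves both inner products, and hence commutes with $\Delta$.

If $\Delta\ne0$, it has a nonzero finite-dimensional eigenspace, invariant under this unitary group. That space contains some $\varphi\ne0$ with $e^{it\omega_1}\varphi=e^{its}\varphi$ for a fixed real $s$ and all $t$. Then $\varphi$ is carried by $\{\omega_1=s\}$, which is $F_1$-null. This contradiction shows that $\Delta=0$, that is, $K_1=K_2$ on $\Omega-\Omega$. $\square$

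*Proof of Theorem 3.5.* Take $\Omega=[-b,b]$, and let $k$ range over the positive integers with $k^2\ge b$. We will choose large points $t_k$ with $t_{k+1}>3t_k$, such that $\ell(t)\le t/4$ from the first of them on. Put
$$L_k=\ell(2t_k),\qquad n_k=\lceil k^2L_k\rceil,\qquad I_k=[t_k-L_k,t_k+L_k]\subset[t_k/2,3t_k/2],$$
$$f_1(\omega)=e^{-2v(|\omega|)}+\sum_k\frac{1_{I_k}(|\omega|)}{2k^2L_k},\qquad h(\omega)=\sum_kn_k^{-1/2}1_{I_k}(|\omega|).$$
The mass of $f_1$ is finite and does not depend on the $t_k$. A window $\{|\xi-\omega|<\ell(|\omega|)\}$ that meets $\pm I_k$ has $|\omega|\le2t_k$, hence radius at most $L_k$. So the integral in the theorem is at most $\sum8L_k/n_k<\infty$.

Fix $k$, and write $n=n_k$ and $L=L_k$. Consider the $n$-dimensional subspace of $\mathcal E$ formed by
$$\varphi(t_k+s)=Q(s)\operatorname{sinc}^{2n}\Big(\frac{bs}{2n}\Big),\qquad Q\text{ a polynomial of degree less than }n.$$
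Normalize so that $\frac1{2L}\int_{-L}^L|Q|^2=1$. On $I_k$ the sinc factor is at least $(\sin1)^{2n}\ge2^{-n}$, so
$$\int_{I_k}|\varphi|^2f_1\ge k^{-2}4^{-n}.$$

The Legendre polynomials satisfy $|P_j(x)|\le(2\max\{1,|x|\})^j$ for real $x$. Expanding $Q$ in them gives $|Q(s)|\le(4\max\{1,|s|/L\})^n$. Since $n\le2k^2L$, there is a constant $C_k$, depending only on $k$ and $b$, such that $|\varphi|\le C_k^n$ on $\mathbb R$ and $|\varphi(t_k+s)|\le(C_kL/t_k)^n$ for $|s|\ge t_k/2$.

Also $\int_{t_k/2}^\infty e^{-2v}\le Ce^{-v(t_k)/4}$, because $v(t_k/2)\ge v(t_k)/2$ and $e^{-3v/2}$ is integrable. Therefore
$$\frac{\int_{\mathbb R\setminus I_k}|\varphi|^2f_1}{\int_{I_k}|\varphi|^2f_1}\le Ck^2(2C_k)^{2n}\Big[e^{-v(t_k)/4}+(L/t_k)^{2n}\Big].$$
For fixed $k$ the right side tends to $0$ as $t_k\to\infty$, since $n=o(v(t_k))$ and $L=o(t_k)$. Choose each $t_k$ so that it is at most $1$.

Then $\langle\Delta\varphi,\varphi\rangle_1\ge\frac12n_k^{-1/2}\|\varphi\|_1^2$ on a space of dimension $n_k$. If $\Delta\ge0$ were Hilbert–Schmidt, its decreasing eigenvalues would satisfy $n\lambda_n^2\to0$. The min–max principle gives $n_k\lambda_{n_k}^2\ge\frac14$ instead. So the laws are orthogonal. $\square$

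*Proof of Theorem 4.1.* Every member of (4) satisfies (3), and so obeys the window test. As $t=|\omega|\to\infty$,
$$\log f_\theta=-\beta t^\alpha-2\nu\log t+\log\sigma^2-\tfrac12\alpha\beta\kappa^2t^{\alpha-2}+O(t^{-2}).$$
Let $h=f_{\theta'}/f_\theta-1$. If the values of $(\alpha,\beta,\nu,\sigma^2)$ differ, then $h$ has a nonzero limit in $[-1,\infty]$, and (W1) gives orthogonality. If only $\kappa$ differs, then $h\sim ct^{\alpha-2}$ with $c\ne0$. By Theorem 3.3, the laws are then equivalent exactly when $2(2-\alpha)>p$. $\square$
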